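# EXACT DETERMINISTIC EQUIVALENTS BEYOND THE STABLE LAWS: A COUNTEREXAMPLE TO MISIEWICZ'S CONJECTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear chance-constraint has the exact equivalent $d\cdot x+K_\alpha\gamma(x)\le B$ at every probability level when each linear form in the random coefficients is a shifted and rescaled copy of one symmetric variable. The scale function $\gamma$ is then called a standard. Misiewicz conjectured that every standard is the scale function of a stable random vector, and hence the (quasi-)norm of a subspace of $L_p$ for some $0<p\le2$.

This report disproves the conjecture. In every dimension $n\ge3$ an explicit norm is given which is a standard but belongs to no stable vector. The underlying variable necessarily has no moment of positive order. However, the norm can be chosen so that any prescribed weaker integrability condition holds.

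The counterexample rests on a characterization of all standards in a regularity class which contains every scale function of class $C^n$. Such a function is a standard if and only if a certain density on the sphere, depending linearly on $\log\gamma$, is strictly positive. The conjecture is true when $\log\gamma$ has more than $n-\frac12$ square-integrable derivatives on the sphere, and it fails at the index $n-\frac12$.

## CHAPTER I

## INTRODUCTION

Take a linear program in $n\ge2$ variables, one of whose rows $A=(A_1,\dots,A_n)$ is random. If that row is required to hold with probability at least $\alpha$, where $0<\alpha<1$, it confines the decision to

$$S=\{x\mid \Pr[A\cdot x\le B]\ge\alpha\}.\tag{1.1}$$

The first task of chance-constrained programming is to describe $S$ by a deterministic inequality.

### Deterministic Equivalents

The classical description, due to Charnes and Cooper [1] for normal coefficients, uses only one property of $A$. There are a vector $d$, a scale function $\gamma$ and a random variable $Y$ such that

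$$(A-d)\cdot x\ \text{ has the distribution of }\ \gamma(x)Y\qquad\text{for every }x\in R^n.\tag{1.2}$$

If $K_\alpha$ is the smallest number with $\Pr[Y\le K_\alpha]\ge\alpha$, then

$$S=\{x\mid d\cdot x+K_\alpha\gamma(x)\le B\}.\tag{1.3}$$

This set is convex when $\gamma$ is a norm and $\alpha>\frac12$.

Allen and Braswell [2] call this the Quantile Method. They regard it as confined to stable distributions, and for that reason turn to approximations of $S$. Their restriction should not be read literally for dependent coefficients, since every spherically symmetric law satisfies (1.2). Such laws, however, give the same Euclidean $\gamma$ as the normal law. The substantive question is whether the method ever produces a scale function which no stable law produces.

### Standards

From now on $d=0$. Let $\mathbb S$ be the unit sphere of $R^n$. A *gauge* is a function

$$\gamma(x)=|x|\,e^{\varphi(x/|x|)},\qquad \gamma(0)=0,$$

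where $\varphi$ is real, even and continuous on $\mathbb S$. A gauge is a *standard* if (1.2) holds for some $A$ and some $Y$ which is not almost surely zero. The vector $A$ is then a *version* for $\gamma$, and $Y$ is symmetric. The problem of determining all standards is due to Eaton [3].

A standard is called *stable* if $\exp(-\gamma^p)$ is a characteristic function for some $0<p\le2$. By Lévy's representation (see [4]), this holds for a given $p$ exactly when

$$\gamma(x)^p=\int_{\mathbb S}|x\cdot\theta|^p\,\nu(d\theta)\tag{1.4}$$

for a finite measure $\nu\ge0$. In other words, $(R^n,\gamma)$ embeds isometrically in $L_p$.

The versions found by Cambanis, Keener and Simons [5] have stable standards. So does any version with $E|Y|^p<\infty$ for some $p>0$, because one may take $p\le2$ and write

$$\gamma(x)^p=E|A\cdot x|^p/E|Y|^p.\tag{1.5}$$

Conversely, a stable vector has moments of small positive order. Misiewicz conjectured that no moment assumption is needed: **every standard is stable.** See [6] for background and [7] for the conjecture and its history.

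Subsequent work has concentrated on necessary conditions. For $n\ge3$ and $2<q\le\infty$, the $\ell_q$ norm is not a standard [8,9]. Lisitsky [10] proposed the weaker conjecture that every standard embeds in $L_0$. This means that $\log\gamma(x)$ is, up to a constant, the integral of $\log|x\cdot\theta|$ against a probability measure on $\mathbb S$. Such spaces are studied in [11]. Koldobsky [7] proved Lisitsky's conjecture. To the writer's knowledge, that is the strongest general result to date, and Misiewicz's conjecture has remained open.

### Motivation and Objective of this Research

The known results place the standards between the stable ones and those which embed in $L_0$. The objective here is to locate them within that interval. Three results are obtained.

1. Among *regular* gauges, a class defined in Chapter II which includes all gauges with $\varphi\in C^n$, the standards are exactly those whose $L_0$ representation has a strictly positive density (Theorem 3.1).

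2. Misiewicz's conjecture is false in every dimension $n\ge2$. For $n\ge3$ it is false for norms arbitrarily close to the Euclidean norm (Theorem 4.1).

3. Two hypotheses under which the conjecture holds are sharp. It holds if $\varphi$ lies in the Sobolev space $W^s=W^{s,2}(\mathbb S)$ for some $s>n-\frac12$ (Theorem 3.2), while the counterexamples lie in $W^{n-1/2}$. It holds if $Y$ has a moment of positive order, but not under any condition $E\Psi(|Y|)<\infty$ with $\Psi(r)=r^{o(1)}$ (Theorem 4.2).

Several ingredients have precedents. Logarithms of linear forms were used in [7,10]. The analytic family of cosine transforms is classical [12,13]. The idea of making a signed kernel of positive mass nonnegative by convolution appears in Ruzsa and Székely [14]. Here a single convolution, acting on the logarithm of the radius, is made to work in all directions at once.

## CHAPTER II

## THEORY OF THE ANGULAR DENSITY

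This chapter defines the regular gauges and attaches to each of them a family of functions on the sphere. Chapter III builds versions from that family.

Let $\sigma$ be the uniform probability measure on $\mathbb S$. The component of a function $u$ in the spherical harmonics of degree $k$ is written $u_k$. The letter $C$ denotes constants which may change from line to line.

### Regular Gauges

**Definition:** A *weight* is a nondecreasing sequence $\ell_k\ge1$, $k\ge0$, with $\ell_{2k+1}\le C\ell_k$. The space $H(\ell)$ consists of the even complex functions on $\mathbb S$ for which

$$\|u\|_{H(\ell)}^2=\sum_k w_k\|u_k\|_2^2<\infty,\qquad w_k=(k+2)^{2n-1}\log^6(k+2)\,\ell_k^2 .$$

When $\ell_k\equiv1$ the space is denoted by $H$. A gauge is *regular* if $\varphi\in H$.

Every even function in $W^s$ with $s>n-\frac12$ belongs to $H$, and $H\subset W^{n-1/2}$.

**Lemma 2.1**

For $u,v\in H(\ell)$,

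$$\sum_k (k+2)^{n/2}\log^2(k+2)\,\ell_k\,\|u_k\|_\infty\le C\|u\|_{H(\ell)},\tag{2.1}$$

$$\|uv\|_{H(\ell)}\le C\|u\|_{H(\ell)}\|v\|_{H(\ell)}.\tag{2.2}$$

**Proof**

The harmonics of degree $k$ form a space of dimension at most $C(k+2)^{n-2}$. The addition theorem therefore gives $\|u_k\|_\infty\le C(k+2)^{(n-2)/2}\|u_k\|_2$. Inequality (2.1) follows by Cauchy–Schwarz, since $\sum_k (k+2)^{-1}\log^{-2}(k+2)<\infty$.

Let $P_Nu=\sum_{k<N}u_k$ and $E_N(u)=\|u-P_Nu\|_2$. The sequence $w_N/(N+2)$ is nondecreasing, and $w_{2N+1}\le Cw_N$. Hence $\sum_{N\le k}w_N/(N+2)$ is comparable to $w_k$, and $\|u\|_{H(\ell)}^2$ is comparable to

$$\sum_{N\ge0}\frac{w_N}{N+2}\,E_N(u)^2.\tag{2.3}$$

The product $(P_Nu)(P_Nv)$ contains only degrees below $2N$. Thus

$$E_{2N+1}(uv)\le E_{2N}(uv)\le E_N(u)\|v\|_\infty+\|P_Nu\|_\infty E_N(v).$$

Both supremum norms are controlled by (2.1). Substitution in (2.3) proves (2.2). ∎

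### The Cosine Transforms

Two standard consequences of the Funk–Hecke formula will be used [12,15]. Put

$$c(z)=\frac{\Gamma(n/2)\,\Gamma((z+1)/2)}{\sqrt\pi\,\Gamma((z+n)/2)},\qquad r_j(z)=\prod_{m=0}^{j-1}\frac{z-2m}{z+n+2m},$$

with $r_0=1$. Let $h$ be a spherical harmonic of degree $2j$.

**Property 1:** For $\operatorname{Re}z>-1$ and $x\in\mathbb S$,

$$\int|x\cdot\theta|^z h(\theta)\,d\sigma(\theta)=c(z)\,r_j(z)\,h(x).$$

**Property 2:** The mean of $h$ over the great subsphere orthogonal to $\theta$ is $r_j(-1)h(\theta)$.

For a regular gauge, define

$$t_j(z,\theta)=\frac{(e^{z\varphi})_{2j}(\theta)}{r_j(z)},\qquad \nu_z(\theta)=\sum_{j\ge0}t_j(z,\theta).\tag{2.4}$$

When $j\ge1$, the simple zero of $r_j$ at the origin is cancelled by a zero of the numerator. Each $t_j$ is therefore holomorphic for $\operatorname{Re}z<2$.

**Lemma 2.2**

Let $\varphi\in H(\ell)$. There are numbers $D$ and $b_j\ge0$ such that

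$$\sum_j b_j\log^2(j+2)\,\ell_{2j}<\infty$$

and, for all $\theta$ and $-n\le\operatorname{Re}z\le1$,

$$|t_j(z,\theta)|\le b_j\,(j+2)^{\max(\operatorname{Re}z,\,0)}\,e^{D|z|}.\tag{2.5}$$

**Proof**

The case $j=0$ follows from $|t_0|\le e^{|z|\,\|\varphi\|_\infty}$.

By (2.2), $\|\varphi^m\|_{H(\ell)}\le R^m$ for some $R\ge1$ and all $m\ge1$. Set

$$a_j=\sum_{m\ge1}(2R)^{-m}\|(\varphi^m)_{2j}\|_\infty .$$

By (2.1), $\sum_j a_j(j+2)^{n/2}\log^2(j+2)\,\ell_{2j}<\infty$. For $j\ge1$, the exponential series gives

$$\left|\frac{(e^{z\varphi})_{2j}}{z}\right|\le a_j\sup_{m\ge1}\frac{(2R)^m|z|^{m-1}}{m!}\le 2R\,a_j\,e^{2R|z|}.$$

Next,

$$\frac z{r_j(z)}=(z+n)\prod_{m=1}^{j-1}\frac{z+n+2m}{z-2m}.$$

Let $s=\max(\operatorname{Re}z,0)$. The $m$-th factor has modulus at most $(2m+n+s)/(2m-s)$, whose logarithm is at most $(n/2+s)/m+C/m^2$. The product is consequently at most $Cj^{n/2+s}$ in modulus. Taking $b_j=Ca_j(j+2)^{n/2}$ and enlarging $D$ completes the proof. ∎

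It follows that $\nu_z(\theta)$ is jointly continuous for $-n\le\operatorname{Re}z\le0$, and holomorphic in $z$ inside this strip. Termwise use of Property 1 gives

$$\int|x\cdot\theta|^z\,\nu_z(\theta)\,d\sigma(\theta)=c(z)\,\gamma(x)^z\qquad(x\ne0).\tag{2.6}$$

This identity holds for every $z$ with $-1<\operatorname{Re}z\le1$ at which (2.4) converges uniformly in $\theta$. In particular, it holds on the imaginary axis.

### Definition of the Angular Density

The *angular density* of a regular gauge is the continuous real function

$$\mu=\nu_0=1+n\sum_{j\ge1}(-1)^{j-1}\prod_{m=1}^{j-1}\Big(1+\frac n{2m}\Big)\,\varphi_{2j}.\tag{2.7}$$

It has mean one, and (2.1) shows that

$$\|\mu-1\|_\infty\le C\|\varphi\|_H,\tag{2.8}$$

where $C$ depends only on $n$. Differentiating Property 1 at $z=0$ yields

$$\log\gamma(x)=\int\log|x\cdot\theta|\;\mu(\theta)\,d\sigma(\theta)+\text{constant}.$$

Since $r_j'(0)\ne0$ for $j\ge1$, no other even signed measure of mass one has this property. For regular gauges, Koldobsky's necessary condition is therefore $\mu\ge0$.

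Versions will be specified by the joint density of $\log|A|$ and $A/|A|$.

**Lemma 2.3**

Let $Z$ be a real random variable with characteristic function $\omega$. Suppose that $f(\rho,\theta)\ge0$ is measurable, even in $\theta$, and satisfies

$$\int_{-\infty}^\infty e^{i\tau\rho}f(\rho,\theta)\,d\rho=\omega(\tau)\,\frac{\nu_{i\tau}(\theta)}{c(i\tau)}\tag{2.9}$$

for all real $\tau$ and all $\theta$. Then $f$ is a probability density with respect to $d\rho\,d\sigma$. The vector $A=e^\rho\theta$ is a version for $\gamma$ with $Y=\pm e^Z$, the sign being fair and independent of $Z$.

**Proof**

Taking $\tau=0$ shows that the total mass is $\int\mu\,d\sigma=1$. By (2.6) and (2.9),

$$E|A\cdot x|^{i\tau}=\omega(\tau)\gamma(x)^{i\tau}\qquad(x\neq0).$$

Thus $\log|A\cdot x|$ has the distribution of $Z+\log\gamma(x)$. Since $f$ is even in $\theta$, the variable $A\cdot x$ is symmetric. ∎

## CHAPTER III

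## CHARACTERIZATION OF THE REGULAR STANDARDS

In this chapter Eaton's problem is solved for regular gauges. The effect of additional regularity is then examined.

### The Criterion

**Theorem 3.1**

Let $\gamma$ be a regular gauge on $R^n$, $n\ge2$. A necessary and sufficient condition for $\gamma$ to be a standard is

$$\mu(\theta)>0\qquad\text{for every }\theta\in\mathbb S.\tag{3.1}$$

When (3.1) holds, for every sufficiently large $L$ there is a version with $Y=\pm e^{LV}$, where $V$ is a standard Cauchy variable.

**Proof**

Write $g(\tau,\theta)=\nu_{i\tau}(\theta)/c(i\tau)$. Then $g(0,\theta)=\mu(\theta)$ and $g(-\tau,\theta)=\overline{g(\tau,\theta)}$.

(Sufficient)

The function $1/c$ is holomorphic on a neighborhood of the strip $|\operatorname{Re}z|\le1$. By Stirling's formula it grows at most polynomially in that strip.

Apply Cauchy's estimates to $t_j/c$ on the disc with center $i\tau$ and radius $1/\log(j+3)$. On this disc, the factor $(j+2)^{\max(\operatorname{Re}z,0)}$ in (2.5) is at most $e$. The derivatives of $t_j/c$ of order at most two are therefore bounded at $i\tau$ by

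$$Cb_j\log^2(j+3)\,e^{(D+1)|\tau|}.$$

These bounds are summable in $j$. Hence $g$ is twice continuously differentiable in $\tau$, and there is a constant $C_0$ such that

$$|g|,\ |g'|,\ |g''|\le C_0e^{(D+1)|\tau|}\qquad\text{for all }\tau,\theta.\tag{3.2}$$

For $L\ge D+2$ put $\zeta=L+i\rho$ and

$$f(\rho,\theta)=\frac1{2\pi}\int_{-\infty}^\infty e^{-i\tau\rho-L|\tau|}g(\tau,\theta)\,d\tau=\frac1\pi\operatorname{Re}\int_0^\infty e^{-\zeta\tau}g(\tau,\theta)\,d\tau .$$

Two integrations by parts give

$$\int_0^\infty e^{-\zeta\tau}g\,d\tau=\frac{\mu(\theta)}\zeta+\frac1{\zeta^2}\Big(g'(0,\theta)+\int_0^\infty e^{-\zeta\tau}g''\,d\tau\Big).$$

By (3.2), the expression in parentheses has modulus at most $2C_0$. Since $\operatorname{Re}(1/\zeta)=L/|\zeta|^2$,

$$\big|\pi(L^2+\rho^2)f(\rho,\theta)-L\mu(\theta)\big|\le2C_0.\tag{3.3}$$

Thus $f$ is integrable in $\rho$, and it is positive as soon as $L\min\mu>2C_0$. Fourier inversion gives (2.9) with $\omega(\tau)=e^{-L|\tau|}$. Lemma 2.3 now supplies the version.

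(Necessary)

Let $A$ be a version. Averaging the identity $\Pr[A\cdot x=0]=\Pr[Y=0]$ over $x\in\mathbb S$ shows that $\Pr[A=0]=\Pr[Y=0]<1$. After conditioning on $A\ne0$, it may therefore be assumed that neither $A$ nor $Y$ has an atom at zero.

Put $\Theta=A/|A|$ and $\omega(\tau)=E|Y|^{i\tau}$. For $x\in\mathbb S$,

$$E\big[|A|^{i\tau}|\Theta\cdot x|^{i\tau}\big]=\omega(\tau)e^{i\tau\varphi(x)}.$$

Multiply by a harmonic $h(x)$ of degree $2j$ and integrate over $x$. For $\tau\ne0$, the factor $c(i\tau)r_j(i\tau)$ in Property 1 does not vanish. Dividing by it gives

$$E\big[|A|^{i\tau}h(\Theta)\big]=\omega(\tau)\int h(\theta)\,g(\tau,\theta)\,d\sigma(\theta).\tag{3.4}$$

By continuity, (3.4) also holds at $\tau=0$. By uniform approximation, it holds for every continuous even function $h$.

For $h\ge0$, the modulus of the left side of (3.4) is at most $Eh(\Theta)=\int h\mu\,d\sigma$. Letting $h$ concentrate at $\pm\theta$ gives

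$$|\omega(\tau)\,g(\tau,\theta)|\le\mu(\theta)\qquad\text{for all }\tau,\theta.\tag{3.5}$$

In particular, $\mu\ge0$.

Suppose that $\mu(\theta_0)=0$. Since $\omega(\tau)\ne0$ for small $\tau$, (3.5) shows that $z\mapsto\nu_z(\theta_0)$ vanishes on a segment of the imaginary axis. This function is holomorphic in $-n<\operatorname{Re}z<0$ and continuous up to that axis. By the Schwarz reflection principle, it vanishes throughout the strip.

However,

$$\frac1{r_j(1-n)}=\prod_{m=0}^{j-1}\frac{1+2m}{1-n-2m}=r_j(-1).$$

By (2.4) and Property 2, $\nu_{1-n}(\theta_0)$ is the mean of $\gamma^{1-n}$ over the great subsphere orthogonal to $\theta_0$. That mean is positive, which is a contradiction. ∎

For the version constructed above, the constant in (1.3) is explicit:

$$K_\alpha=\exp\big[-L\cot\big(\pi(2\alpha-1)\big)\big],\qquad \tfrac12<\alpha<1 .$$

**Example 3.1**

Let $\varphi(\theta)=\varepsilon(n\theta_n^2-1)$. This is a harmonic of degree two, so (2.7) gives $\mu=1+n\varphi$. The gauge is a standard exactly when

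$$-\frac1{n(n-1)}<\varepsilon<\frac1n .$$

At either endpoint it embeds in $L_0$ but is not a standard.

### The Effect of Additional Regularity

**Theorem 3.2**

If $\gamma$ is a standard and $\varphi\in W^s$ for some $s>n-\frac12$, then $\gamma$ is stable.

**Proof**

Choose $0<\eta<\min(1,s-n+\frac12)$. Then $\varphi\in H(\ell)$ with $\ell_k=(k+2)^\eta$. By Lemma 2.2, the series (2.4) converges uniformly for $0\le z\le\eta$ and $\theta\in\mathbb S$.

Theorem 3.1 gives $\nu_0>0$, so $\nu_p>0$ for all small $p>0$. Since $c(p)>0$, identity (2.6) is a representation of the form (1.4). ∎

Between the hypotheses of Theorems 3.1 and 3.2 lies a scale of intermediate regularities. Each of them controls the tail of $Y$, as the next theorem shows. Its proof is given in the Appendix.

**Theorem 3.3**

Let $\Omega:[0,\infty)\to[0,\infty)$ be concave, with $\Omega(t)/t\to0$ and $\Omega(t)/\log t\to\infty$ as $t\to\infty$. Then $\ell_k=\exp\Omega(\log(k+2))$ is a weight. If $\varphi\in H(\ell)$ and (3.1) holds, then $\gamma$ has a version such that

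$$E\exp\big(\varepsilon\,\Omega(\log^+|Y|)\big)<\infty$$

for some $\varepsilon>0$.

## CHAPTER IV

## STANDARDS WHICH ARE NOT STABLE

Theorem 3.1 tolerates perturbations of the Euclidean norm which are small in $H$. It will be seen that representation (1.4) demands a positive fraction of a derivative more. This chapter constructs a perturbation which lies between the two requirements.

### Construction of the Gauge

Fourier transforms are written $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Fix a smooth even real function $\chi$ on $R$, supported in $[-1,1]$, with $\hat\chi\ge0$ and $\hat\chi(0)>0$. The convolution square of a nonnegative even bump will serve.

Let $\ell$ be a weight with $\log\ell_k=o(\log k)$. The choice $\ell_k\equiv1$ is enough to disprove the conjecture. For $j\ge2$ put

$$\lambda_j=2^{j!},\qquad \kappa_j=\frac{\lambda_j^{1-n}}{\ell_{\lambda_j}\log^4\lambda_j},$$

and for $\delta>0$ define

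$$\gamma(x)=|x|\exp\Big(\delta\sum_{j\ge2}\kappa_j\,\chi\big(\lambda_jx_n/|x|\big)\Big).\tag{4.1}$$

**Theorem 4.1**

Let $n\ge2$. For every sufficiently small $\delta>0$, the gauge (4.1) has the following properties.

(a) Its logarithm $\varphi$ lies in $H(\ell)\cap C^{n-1}(\mathbb S)$, and $\mu>0$. Hence $\gamma$ is a standard.

(b) If $n\ge3$, then $\gamma$ is a norm.

(c) No version for $\gamma$ has $E|Y|^p<\infty$ for any $p>0$. Hence $\gamma$ is not stable, and $(R^n,\gamma)$ embeds isometrically in no $L_p$ with $0<p\le2$.

**Proof**

(Parts (a) and (b))

Let $\lambda\ge2$ be an integer and $u(\theta)=\chi(\lambda\theta_n)$. The support of $u$ has measure at most $C/\lambda$. For each fixed integer $M\ge0$, it follows that

$$\|\Delta^Mu\|_2^2\le C\lambda^{4M-1},$$

where $\Delta$ is the spherical Laplacian.

Since $w_k$ is nondecreasing and $w_{2k+1}\le Cw_k$, there is an $M$ with $w_k\le Cw_\lambda\big(1+(k/\lambda)^{4M}\big)$ for all $k$ and $\lambda$. Therefore

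$$\|u\|_{H(\ell)}^2\le Cw_\lambda\big(\|u\|_2^2+\lambda^{-4M}\|\Delta^Mu\|_2^2\big)\le C\lambda^{2n-2}\ell_\lambda^2\log^6\lambda .$$

Also $\|u\|_{C^{n-1}}\le C\lambda^{n-1}$. Summation gives

$$\|\varphi\|_{H(\ell)}+\|\varphi\|_{C^{n-1}}\le C\delta\sum_j\frac1{\log\lambda_j}\le C\delta .$$

For small $\delta$, (2.8) gives $\mu>0$, and Theorem 3.1 proves (a).

If $n\ge3$, then $\|\varphi\|_{C^2}\le C\delta$. Away from the origin, the Hessian of $\gamma^2$ is within $C\delta$ of twice the identity. Thus $\gamma^2$ is convex for small $\delta$, which proves (b).

(Part (c))

Suppose that some version has $E|Y|^p<\infty$. It may be assumed that $0<p<1$.

Fix an even Schwartz function $\psi\ge0$ on $R^n$, with $\psi(0)>0$, whose Fourier transform is nonnegative and supported in the unit ball. Such a function is obtained by squaring the transform of a nonnegative even bump of small support. For $\lambda>1$ put $\psi_\lambda(x)=\psi(x)\cos(\lambda x_n)$, and for continuous $u$ on $\mathbb S$ define

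$$T_\lambda(u)=\int_{R^n}|x|^pe^{p\,u(x/|x|)}\,\psi_\lambda(x)\,dx .$$

The transform $\hat\psi_\lambda$ is nonnegative and vanishes at the origin. For some $c_p>0$,

$$|r|^p=c_p\int_0^\infty(1-\cos sr)\,s^{-1-p}\,ds .$$

Consequently, for each fixed vector $a$,

$$\int|a\cdot x|^p\psi_\lambda(x)\,dx=-c_p\int_0^\infty\hat\psi_\lambda(sa)\,s^{-1-p}\,ds\le0 .$$

Together with (1.5) and Fubini's theorem, this gives

$$T_\lambda(\varphi)\le0\qquad\text{for every }\lambda>1.\tag{4.2}$$

It will be shown that (4.2) fails at $\lambda=\lambda_j$ for large $j$. Write $\varphi=\varphi^-+h+\varphi^+$, where

$$h(\theta)=\delta\kappa_j\chi(\lambda\theta_n),$$

and $\varphi^-$ and $\varphi^+$ collect the earlier and later terms of (4.1). The three contributions are estimated separately.

*1. The later terms.* Since $\lambda_{j+1}=\lambda^{j+1}$, one has $\|\varphi^+\|_\infty\le C\lambda^{-j-1}$. Hence

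$$|T_\lambda(\varphi)-T_\lambda(\varphi^-+h)|\le C\lambda^{-j-1}.\tag{4.3}$$

*2. The earlier terms.* Let $\gamma_-$ be the gauge of $\varphi^-$, and let $F=\gamma_-^p\psi$. For each fixed $k$, $\|\varphi^-\|_{C^k}\le C\lambda_{j-1}^k$. Since $\lambda_{j-1}=\lambda^{1/j}$, the derivatives of $F$ of order $k\le n+1$ are bounded by

$$C\lambda^{(n+1)/j}|x|^{p-k}.$$

Split $F$ by a smooth cutoff which equals one on $|x|\le1/\lambda$ and vanishes on $|x|\ge2/\lambda$. The inner part contributes at most $C\lambda^{-n-p}$ to $\int F\cos(\lambda x_n)\,dx$.

For the outer part, integrate by parts $n+1$ times in $x_n$. Its contribution is at most

$$C\lambda^{(n+1)/j}\,\lambda^{-n-1}\int_{|x|\ge1/\lambda}|x|^{p-n-1}dx .$$

Since $p<1$, the integral is $C\lambda^{1-p}$. Thus

$$|T_\lambda(\varphi^-)|\le C\lambda^{-n-p+(n+1)/j}.\tag{4.4}$$

*3. The term of frequency $\lambda$.* The function $h(x/|x|)$ is supported in the cone $|x_n|\le|x|/\lambda$. The integral of $\gamma_-^p\psi$ over that cone is $O(1/\lambda)$. Expanding $e^{ph}-1$ therefore gives

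$$T_\lambda(\varphi^-+h)-T_\lambda(\varphi^-)=p\delta\kappa_j\int\gamma_-(x)^p\,\psi(x)\,\chi\Big(\frac{\lambda x_n}{|x|}\Big)\cos(\lambda x_n)\,dx+O(\kappa_j^2/\lambda).$$

Substitute $x=(y,s/\lambda)$, with $y\in R^{n-1}$. The new integrand vanishes unless $|s|\le2|y|$. On that region it is bounded, uniformly in $j$, by a rapidly decreasing function of $y$. Moreover, $\varphi^-\to\varphi$ uniformly. By dominated convergence, $\lambda$ times the integral tends to

$$I=\iint\gamma(y,0)^p\psi(y,0)\,\chi(s/|y|)\cos s\;ds\,dy=\int\gamma(y,0)^p\,\psi(y,0)\,|y|\,\hat\chi(|y|)\,dy .$$

The last integrand is nonnegative, and it is positive for small $y\ne0$. Hence $I>0$, and

$$T_\lambda(\varphi^-+h)-T_\lambda(\varphi^-)=p\delta\,(I+o(1))\,\kappa_j/\lambda.\tag{4.5}$$

Finally, $\kappa_j/\lambda=\lambda^{-n-o(1)}$ as $j\to\infty$. The positive quantity (4.5) therefore exceeds the sum of (4.3) and (4.4) for large $j$. This contradicts (4.2) and proves (c). ∎

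Part (b) cannot be extended to $n=2$, because every two-dimensional normed space embeds isometrically in $L_1$ [16].

### The Tails of the Counterexamples

By (1.5), a counterexample cannot have a moment of positive order. The next theorem shows that nothing weaker is excluded.

**Theorem 4.2**

Let $n\ge3$. Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\log\Psi(r)/\log r\to0$ as $r\to\infty$. There is a norm on $R^n$ which is a standard, is not stable, and has a version with $E\Psi(|Y|)<\infty$.

**Proof**

Put $G(t)=\log\Psi(e^t)+\log(2+t)$, so that $G(t)=o(t)$. Let $\Omega$ be the least concave majorant of $\sqrt{tG(t)}$ on $[0,\infty)$. Then $\Omega(t)=o(t)$ and $\Omega(t)/G(t)\to\infty$.

Thus $\Omega$ satisfies the hypotheses of Theorem 3.3, and its weight satisfies $\log\ell_k=o(\log k)$. Use this weight in (4.1). Theorem 4.1 gives a norm which is a standard but is not stable, and Theorem 3.3 applies to it. For every $\varepsilon>0$,

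$$\Psi(r)\le C\exp\big(\varepsilon\Omega(\log^+r)\big),$$

where $C$ depends on $\varepsilon$. The conclusion follows. ∎

## CHAPTER V

## CONCLUSIONS AND EXTENSIONS

The scale functions available to the Quantile Method are not limited to those of stable laws. In every dimension $n\ge3$ there are random coefficients whose chance-constraint has the exact convex equivalent (1.3) at all levels $\alpha>\frac12$, with a norm which no stable vector supplies. For regular gauges, the existence of such an equivalent is decided by the sign of the single function (2.7).

The same vectors have explicit halfspace depth. When $\gamma$ is a norm with dual norm $\gamma^*$, the depth of a point $a$ is $\Pr[Y\ge\gamma^*(a)]$. This extends the formula for $\ell_p$-symmetric laws reviewed in [17] to norms outside the stable class.

Two limitations should be kept in view. First, the new standards require extremely heavy tails. For coefficients with a moment of positive order, the classical answer (1.4) remains complete. Second, Theorem 3.1 assumes regularity, so Eaton's problem is not settled for arbitrary continuous gauges. Inequality (3.5) suggests that a general criterion must compare the whole family $\nu_{i\tau}$ with $\nu_0$, and cannot rely on the positivity of $\nu_0$ alone.

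## APPENDIX

## PROOF OF THEOREM 3.3

A nonnegative concave function on $[0,\infty)$ is nondecreasing and subadditive. Hence $\ell_{2k+1}\le e^{\Omega(\log2)}\ell_k$, and $\ell$ is a weight.

Define

$$Q_j(\rho,\theta)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}e^{-z\rho+z^2}\,t_j(z,\theta)\,dz,\qquad Q=\sum_jQ_j .$$

These functions are real, and even in $\theta$. By (2.5) and the Gaussian factor, the contour may be moved to $\operatorname{Re}z=1$ or to $\operatorname{Re}z=-1$. The three contours give

$$|Q_j(\rho,\theta)|\le Cb_j\min\{e^\rho,\ 1,\ (j+2)e^{-\rho}\}=Cb_je^{-d_j(\rho)},$$

where $d_j(\rho)$ is the distance from $\rho$ to the interval $[0,\log(j+2)]$.

Subadditivity and $\Omega(t)=o(t)$ imply

$$\Omega(|\rho|)\le\log\ell_j+\tfrac12d_j(\rho)+C .$$

Thus $|Q(\rho,\theta)|\le\bar Q(\rho)=C\sum_jb_je^{-d_j(\rho)}$, and Lemma 2.2 gives

$$\int\bar Q(\rho)\,e^{\Omega(|\rho|)}d\rho\le C\sum_jb_j\,\ell_j\log(j+2)<\infty.\tag{A.1}$$

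By Fourier inversion,

$$\int e^{i\tau\rho}Q(\rho,\theta)\,d\rho=e^{-\tau^2}\nu_{i\tau}(\theta).\tag{A.2}$$

In particular, $\int Q(\rho,\theta)\,d\rho=\mu(\theta)$.

For $L\ge1$, let $m$ be the probability density proportional to $\exp(-\Omega(|\rho|)/L)$. It exists because $\Omega(t)/\log t\to\infty$. Subadditivity gives

$$\left|\frac{m(\rho-t)}{m(\rho)}-1\right|\le e^{\Omega(|t|)/L}-1 .$$

Put $f(\rho,\theta)=\int m(\rho-t)Q(t,\theta)\,dt$. Then

$$\frac{f(\rho,\theta)}{m(\rho)}\ge\min\mu-\int\bar Q(t)\big(e^{\Omega(|t|)/L}-1\big)\,dt .$$

By (A.1) and dominated convergence, the last integral tends to zero as $L\to\infty$. Fix $L$ so large that $f>0$.

Let $U$ have density $m$, let $W$ be normal with mean zero and variance two, and let $\Theta$ be uniform on $\mathbb S$, the three being independent. Property 1 gives $E|\Theta_1|^{i\tau}=c(i\tau)$. Hence (A.2) shows that $f$ satisfies (2.9) with

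$$Z=U+W+\log|\Theta_1| .$$

Lemma 2.3 supplies a version with $|Y|=e^Z$. Since $\log^+|Y|\le|U|+|W|$,

$$E\exp\Big(\frac{\Omega(\log^+|Y|)}{2L}\Big)\le E\,e^{\Omega(|U|)/(2L)}\;E\,e^{\Omega(|W|)/(2L)} .$$

The first factor is finite because $\Omega(t)/\log t\to\infty$. The second is finite because $\Omega(t)=o(t)$. The theorem follows with $\varepsilon=1/(2L)$. ∎

## LIST OF REFERENCES

1. Charnes, A., and W. W. Cooper, "Deterministic Equivalents for Optimizing and Satisficing Under Chance Constraints," Operations Research, 11, 18–39 (1963).

2. Allen, F. M., and R. Braswell, "Chance-Constrained Linear Programming with Distribution-Free Constraints," Technical Report No. 59, Department of Industrial and Systems Engineering, University of Florida, 1971.

3. Eaton, M. L., "On the Projections of Isotropic Distributions," Ann. Statist., 9, 391–400 (1981).

4. Bretagnolle, J., D. Dacunha-Castelle and J.-L. Krivine, "Lois stables et espaces $L^p$," Ann. Inst. H. Poincaré B, 2, 231–259 (1966).

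5. Cambanis, S., R. Keener and G. Simons, "On α-Symmetric Multivariate Distributions," J. Multivariate Anal., 13, 213–233 (1983).

6. Misiewicz, J. K., "Substable and Pseudo-Isotropic Processes: Connections with the Geometry of Subspaces of $L_\alpha$-Spaces," Dissertationes Math., 358 (1996).

7. Koldobsky, A., "Positive Definite Functions and Stable Random Vectors," Israel J. Math., 185, 277–292 (2011).

8. Misiewicz, J. K., "Positive Definite Norm Dependent Functions on $\ell^\infty$," Statist. Probab. Lett., 8, 255–260 (1989).

9. Zastavnyi, V. P., "Positive Definite Functions Depending on the Norm," Russian J. Math. Phys., 1, 511–522 (1993).

10. Lisitsky, A., "The Eaton Problem and Multiplicative Properties of Multivariate Distributions," Theory Probab. Appl., 42, 618–632 (1997).

11. Kalton, N. J., A. Koldobsky, V. Yaskin and M. Yaskina, "The Geometry of $L_0$," Canad. J. Math., 59, 1029–1049 (2007).

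12. Rubin, B., "Inversion of Fractional Integrals Related to the Spherical Radon Transform," J. Funct. Anal., 157, 470–487 (1998).

13. Koldobsky, A., Fourier Analysis in Convex Geometry, American Mathematical Society, Providence, 2005.

14. Ruzsa, I. Z., and G. J. Székely, "Convolution Quotients of Nonnegative Functions," Monatsh. Math., 95, 235–239 (1983).

15. Groemer, H., Geometric Applications of Fourier Series and Spherical Harmonics, Cambridge University Press, Cambridge, 1996.

16. Herz, C. S., "A Class of Negative-Definite Functions," Proc. Amer. Math. Soc., 14, 670–676 (1963).

17. Nagy, S., C. Schütt and E. Werner, "Data Depth and Floating Body," arXiv:1809.10925 (2018).
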